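# Counting unperturbed cells: a short proof of attenuation bias in thresholded regression

Claude

*Autonomous unpublished manuscript*

**Summary.** Single-cell CRISPR screens are often analyzed by thresholding a guide RNA measurement and regressing gene expression onto the resulting label. Barry, Roeder, and Katsevich showed in a Gaussian model that this estimator is attenuated, that its bias shrinks as the guide RNA signal grows, and that the threshold trades bias against variance. We give a short, self-contained proof of all seven propositions that make up their result. Starting from a classical identity of Aigner, we express the attenuation factor through the *unperturbed* cells. The signal strength then enters through a single quantity, and the bias results follow by inspection, one reflection, and one tail bound. Attenuation and monotonicity, originally proved for perturbation probability 1/2, are obtained for every perturbation probability.

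*Key words:* Attenuation bias; CRISPR; Misclassification; Mixture model; Thresholding.

## 1. Introduction

A single-cell CRISPR screen delivers genetic perturbations to a pool of cells and records how gene expression responds. The experimenter does not see which cells received a given perturbation. The evidence is a guide RNA (gRNA) count, which tends to be higher in perturbed cells. A common practice, called thresholded regression, labels a cell as perturbed when its count reaches a cutoff and then treats the label as correct.

Barry and others (2024) analyzed this practice in a Gaussian model. Their main theoretical result, stated as Propositions 1–7 of their Appendix A, identifies the limit of the estimator and describes its bias and variance. Their proof writes the attenuation factor as a quotient of expressions in the normal distribution function and studies that quotient by calculus. Monotonicity rests on an auxiliary inequality proved by cases. Attenuation is then deduced from monotonicity and two limits.

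We simplify the argument in two steps. First, following Aigner (1973), we read the attenuation factor as a difference of two proportions. Second, we take these to be the proportions of *unperturbed* cells on the two sides of the threshold. A stronger gRNA signal never moves an unperturbed cell. It only moves perturbed cells upward across the threshold, which dilutes the unperturbed cells above and concentrates those below. Monotonicity follows at once.

Sections 2–4 state and prove the seven propositions, keeping the original numbering. Section 5 compares the proof with earlier work. Appendix A, which the proof does not use, goes further and determines the smallest bias attainable by any threshold when half of the cells are perturbed.

## 2. Statistical model

For cell $i\in\{1,\dots,n\}$, let $m_i$ be the gene expression, $g_i$ the gRNA expression, and $p_i$ the unobserved perturbation indicator. The model is

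$$
m_i=\beta^m_0+\beta^m_1p_i+\epsilon_i;\qquad g_i=\beta^g_0+\beta^g_1p_i+\tau_i;\qquad p_i\sim\mathrm{Bern}(\pi);\qquad \epsilon_i,\tau_i\sim N(0,1).
$$

Here $0<\pi<1$, and all of the variables $p_i,\epsilon_i,\tau_i$ are mutually independent. A threshold $c\in\mathbb R$ produces labels $\hat p_i=\mathbb I(g_i\ge c)$. The thresholding estimator $\hat\beta^m_1$ is the least squares slope of $m_i$ on $\hat p_i$, with an intercept.

Let $\Phi$ and $f$ be the standard normal distribution function and density, and put

$$
\omega=\Phi(\beta^g_0+\beta^g_1-c);\qquad \zeta=\Phi(\beta^g_0-c);\qquad q=\pi\omega+(1-\pi)\zeta .
$$

These are the probabilities of reaching the threshold for a perturbed cell, an unperturbed cell, and a random cell. Each lies in $(0,1)$. Almost surely, therefore, both labels occur for all large $n$, and the estimators below may be defined arbitrarily when one label is missing.

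## 3. Analysis of the thresholding estimator

We begin with the limit of the estimator.

**Proposition 1.** *As $n\to\infty$, $\hat\beta^m_1\to\beta^m_1\gamma$ almost surely, where*

$$
\gamma=\mathbb P(p_i=0\mid\hat p_i=0)-\mathbb P(p_i=0\mid \hat p_i=1)=(1-\pi)\left[\frac{1-\zeta}{1-q}-\frac{\zeta}{q}\right].\tag{1}
$$

*Equivalently, $\gamma=\pi(\omega-q)/[q(1-q)]$.*

The last expression is the one used by Barry and others. We call $\gamma$ the attenuation factor and $b=1-\gamma$ the asymptotic relative bias. We write $b(c)$ when only the threshold varies. For $\pi=1/2$, the Bayes decision boundary is the midpoint of the two gRNA means, $c_{\rm bayes}=\beta^g_0+\beta^g_1/2$.

Informally, the bias has five properties. First, the estimator always shrinks a nonzero effect. Second, a stronger gRNA signal always reduces the bias. Third, the bias is stationary at the Bayes boundary. Fourth, a very large threshold leaves a bias of $\pi$. Finally, a very large threshold beats the Bayes boundary exactly when the signal is weak. The formal statements follow.

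**Proposition 2.** *For all $\pi$, $\beta^g_0$, $\beta^g_1$, and $c$, we have $|\gamma|<1$, that is, $0<b<2$.*

**Proposition 3.** *For all $\pi$, $\beta^g_0$, $\beta^g_1$, and $c$, we have $\partial b/\partial\beta^g_1<0$.*

**Proposition 4.** *Let $\pi=1/2$. Then $b(c_{\rm bayes}+t)=b(c_{\rm bayes}-t)$ for all $t$. In particular, $b'(c_{\rm bayes})=0$.*

**Proposition 5.** *Let $\beta^g_1>0$. Then $b(\infty):=\lim_{c\to\infty}b(c)=\pi$.*

**Proposition 6.** *Let $\pi=1/2$ and $\beta^g_1>0$. Then $b(c_{\rm bayes})=2\Phi(-\beta^g_1/2)$. This is greater than, equal to, or less than $b(\infty)$ according as $\beta^g_1$ is less than, equal to, or greater than $2\Phi^{-1}(3/4)$.*

Two details of the original statements need comment. Barry and others print the Bayes boundary once as $(\beta^g_0+\beta^g_1)/2$, but their proofs use the correct value given above. Their Proposition 6 also lists the endpoint $\beta^g_1=0$, which their assumption $\beta^g_1>0$ excludes. It must be excluded, since there $q=\zeta$ and $b\equiv1$.

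For the variance, Barry and others set $\beta^m_0=\beta^g_0=0$, abbreviate $\beta_m=\beta^m_1$ and $\beta_g=\beta^g_1$, and use the no-intercept estimator $\hat\beta_m=\sum_i\hat p_im_i/\sum_i\hat p_i$.

**Proposition 7.** *In the no-intercept model, let $u=\pi\omega/q$ and $l=\beta_mu$. Then $\sqrt n(\hat\beta_m-l)\xrightarrow{d}N(0,\sigma^2)$, where*

$$
\sigma^2=\frac{1+\beta_m^2u(1-u)}{q}=\frac{\beta_m\omega\pi(\beta_m-2l)+q(1+l^2)}{q^2}.\tag{2}
$$

*If $\beta_g>0$, the relative bias $1-u$ decreases strictly to $0$ as $c\to\infty$, while $\sigma^2$ tends to infinity and is increasing for all large $c$.*

## 4. Theoretical details

### 4.1 Organization and notation

Section 4.2 derives (1). Sections 4.3–4.6 read Propositions 2–6 off that formula, and Section 4.7 proves Proposition 7. We drop the index $i$ for a generic cell.

### 4.2 Limit of the estimator

Least squares with an intercept and a binary predictor fits the two group means. Thus $\hat\beta^m_1$ is the mean of $m_i$ over $\{\hat p_i=1\}$ minus its mean over $\{\hat p_i=0\}$. Apply the strong law of large numbers to the numerator and denominator of each mean. Since $\epsilon$ is centered and independent of $\hat p$, the mean over $\{\hat p_i=j\}$ converges almost surely to

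$$
\mathbb E[m\mid\hat p=j]=\beta^m_0+\beta^m_1-\beta^m_1\,\mathbb P(p=0\mid\hat p=j).
$$

Subtracting gives the first expression in (1), and Bayes' rule gives the second. Over the common denominator $q(1-q)$, the numerator of (1) is $(1-\pi)(q-\zeta)$. This equals $\pi(\omega-q)$ by the definition of $q$, proving Proposition 1. $\square$

### 4.3 Attenuation and monotonicity

Both conditional probabilities in (1) lie in $(0,1)$, because all four values of $(p,\hat p)$ have positive probability. Hence $|\gamma|<1$, which is Proposition 2.

On the right side of (1), only $q$ depends on $\beta^g_1$. Both $(1-\zeta)/(1-q)$ and $-\zeta/q$ have positive derivative in $q$, and $\partial q/\partial\beta^g_1=\pi f(\beta^g_0+\beta^g_1-c)>0$. Hence $\partial\gamma/\partial\beta^g_1>0$, which is Proposition 3. $\square$

### 4.4 Symmetry about the Bayes boundary

Let $\pi=1/2$, and put $x(t)=\mathbb P(p=0\mid g-c_{\rm bayes}\ge t)$. The reflection $(p,\tau)\mapsto(1-p,-\tau)$ preserves the law of $(p,\tau)$ and negates the continuous variable $g-c_{\rm bayes}=\beta^g_1(p-1/2)+\tau$. Therefore $\mathbb P(p=1\mid g-c_{\rm bayes}<t)=x(-t)$. By (1),

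$$
b(c_{\rm bayes}+t)=\mathbb P(p=0\mid\hat p=1)+\mathbb P(p=1\mid\hat p=0)=x(t)+x(-t).
$$

This function is even and differentiable, so its derivative vanishes at $t=0$. This proves Proposition 4. $\square$

### 4.5 Large thresholds

Let $\beta=\beta^g_1>0$ and $s=c-\beta^g_0-\beta$. Since $f(z+\beta)=e^{-\beta z-\beta^2/2}f(z)$,

$$
\frac\zeta\omega=\frac{\int_s^\infty f(z+\beta)\,dz}{\int_s^\infty f(z)\,dz}=\mathbb E\left[e^{-\beta\tau-\beta^2/2}\,\middle|\,\tau\ge s\right]\le e^{-\beta s}.\tag{3}
$$

As $c\to\infty$, it follows that $\zeta/q\le\zeta/(\pi\omega)\to0$. Also $\zeta\to0$ and $q\to0$. The bracket in (1) thus tends to $1$, so $b\to\pi$. This proves Proposition 5. $\square$

### 4.6 Comparing the two thresholds

At $\pi=1/2$ and $c=c_{\rm bayes}$, we have $\zeta=\Phi(-\beta^g_1/2)=1-\omega$, so $q=1/2$. Then (1) gives $\gamma=1-2\zeta$, that is, $b=2\Phi(-\beta^g_1/2)$. This is strictly decreasing in $\beta^g_1$ and equals $1/2=b(\infty)$ at $\beta^g_1=2\Phi^{-1}(3/4)$. This proves Proposition 6. $\square$

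### 4.7 Bias and variance without intercepts

Given $\hat p=1$, the indicator $p$ is $\mathrm{Bern}(u)$ and $\epsilon$ is an independent standard normal. So $m=\beta_mp+\epsilon$ has conditional mean $l$ and conditional variance $v=1+\beta_m^2u(1-u)$. The i.i.d. variables $\hat p_i(m_i-l)$ therefore have mean $0$ and variance $qv$. The central limit theorem, the law of large numbers, and Slutsky's theorem give

$$
\sqrt n(\hat\beta_m-l)=\frac{n^{-1/2}\sum_i\hat p_i(m_i-l)}{n^{-1}\sum_i\hat p_i}\xrightarrow{d}N(0,v/q).
$$

Substituting $\omega\pi=qu$ and $l=\beta_mu$ turns the last numerator in (2) into $qv$, so the two forms of $\sigma^2$ agree.

Now let $\beta_g>0$. Raising $c$ removes the largest values from the average in (3), so $\zeta/\omega$ decreases strictly to $0$. The same holds for $1-u$, whose odds are $(1-\pi)\zeta/(\pi\omega)$. Finally,

$$
\sigma^2=\frac1q+\beta_m^2\,\pi(1-\pi)\frac{\omega\zeta}{q^3},
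$$

and the first term increases to infinity. By Mills' ratio, $f(z)/\Phi(-z)\sim z$ as $z\to\infty$, so the logarithmic derivatives of $\omega$ and $\zeta$ in $c$ are $-c+o(c)$. The logarithmic derivative of $q$ is a weighted average of these two, so it is also $-c+o(c)$. Hence $\omega\zeta/q^3$ has logarithmic derivative $c+o(c)$ and is eventually increasing. This proves Proposition 7. $\square$

## 5. Discussion

We have derived the bias of thresholded regression from a single formula for the share of unperturbed cells on each side of the threshold. The only earlier proof of the whole result that we know of is that of Barry and others (2024). The table compares the two.

| Result | Barry and others | Present proof |
|---|---|---|
| Limit | Six moment calculations | Two group means |
| Attenuation | Monotonicity and two limits, for $\pi=1/2$ | A difference of two probabilities, for all $\pi$ |
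| Monotonicity | Two lemmas, a case split, and the quotient rule, for $\pi=1/2$ | Only $q$ varies in (1), for all $\pi$ |
| Critical point | Derivatives in $c$ and the quotient rule | A reflection |
| Large threshold | Derivatives in $c$ and L'Hôpital's rule | The bound (3) |
| Comparison | Substitution | Substitution |
| Limit law | Central limit theorem with four moment calculations | Central limit theorem with a Bernoulli variance |

Section 4.6 and the limit law in Section 4.7 follow the outline of Barry and others, with shorter calculations. They state the final sentence of Proposition 7 informally and illustrate it with a plot. The restriction to large $c$ there is necessary. For $\pi=1/2$ and $\beta_m=\beta_g=4$, formula (2) gives $\sigma^2\to5$ as $c\to-\infty$, but $\sigma^2\approx2.7$ at $c=2$.

The nearest antecedent of our argument is Aigner (1973), who showed that misclassifying a binary regressor multiplies its slope by one minus the two error proportions within the labeled groups. The first equality in (1) is his identity. Propositions 1 and 2 are thus classical, and we claim no improvement on him for those two statements. The same factor is usually written as the sum of the positive and negative predictive values minus one (Gustafson, 2004), and Powers (2011) calls it markedness. Farahat (2026) uses the same picture of two contaminated groups for machine-generated labels, and Kurbucz (2026) proves attenuation for a thresholded calibrated score.

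Aigner's identity does not by itself address the dependence on signal strength or threshold, which is the content of Propositions 3–6. Our contribution is the short route through those propositions, chiefly the arrangement of (1) with numerators free of $\beta^g_1$, together with the reflection in Section 4.4. Display (3) is the standard monotone likelihood ratio argument. Shiu and Gatsonis (2008) study more generally how predictive values vary with a threshold.

Sections 4.2 and 4.3 make almost no use of normality. They need only that $\epsilon$ is centered and independent of $(p,g)$, that $\omega,\zeta\in(0,1)$, and that raising $\beta^g_1$ raises $\omega$ while fixing $\zeta$. Attenuation and monotonicity therefore persist for Poisson gRNA counts with mean $\exp(\beta^g_0+\beta^g_1p)$ and any threshold $c>0$. Models with covariates are outside the scope of this argument.

## References

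Aigner, D. J. (1973). Regression with a binary independent variable subject to errors of observation. *Journal of Econometrics* **1**, 49–60.

Barry, T., Roeder, K. and Katsevich, E. (2024). Exponential family measurement error models for single-cell CRISPR screens. *Biostatistics* **25**. arXiv:2201.01879.

Farahat, A. (2026). Who is the regression about? Auditing AI-labeled treatments when effects differ. arXiv:2611.21207.

Gustafson, P. (2004). *Measurement Error and Misclassification in Statistics and Epidemiology*. Chapman & Hall/CRC.

Kurbucz, M. T. (2026). Identification of latent group effects under conditional calibration. arXiv:2604.08798.

Powers, D. M. W. (2011). Evaluation: from precision, recall and F-measure to ROC, informedness, markedness and correlation. *Journal of Machine Learning Technologies* **2**, 37–63. arXiv:2010.16061.

Shiu, S.-Y. and Gatsonis, C. (2008). The predictive receiver operating characteristic curve for the joint assessment of the positive and negative predictive values. *Philosophical Transactions of the Royal Society A* **366**, 2313–2333.

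## Appendix A. The smallest attainable bias

Proposition 6 compares two ways of choosing the threshold. We show that no other choice beats the better of the two. This statement is not in Barry and others (2024), and we have not seen it elsewhere.

**Proposition 8.** *Let $\pi=1/2$ and $\beta^g_1>0$. For every real $c\ne c_{\rm bayes}$,*

$$
b(c)>\min\{b(c_{\rm bayes}),\,b(\infty)\}=\min\{2\Phi(-\beta^g_1/2),\,1/2\}.
$$

**Proof.** By Proposition 4, we may take $c=c_{\rm bayes}+t$ with $t>0$. Put $a=\beta^g_1/2$, so that $\omega=\Phi(a-t)$ and $\zeta=\Phi(-a-t)$. With $J=\omega-\zeta$ and $S=1-\omega-\zeta$, Proposition 1 reads $\gamma=J/(1-S^2)$. Note that $S(0)=0$, $S(\infty)=1$, and $J(\infty)=0$. Define

$$
M=\max\{J(0),1/2\};\qquad F=M(1-S^2)-J .
$$

Then $F(0)\ge0$ and $F(\infty)=0$. The claim is that $F>0$ on $(0,\infty)$.

Differentiating gives $S'=2f(a)e^{-t^2/2}\cosh(at)>0$ and $J'=-S'\tanh(at)$. Hence $F'=S'G$, where

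$$
G=\tanh(at)-2MS;\qquad G(0)=0;\qquad G(\infty)=1-2M\le0 .
$$

The derivative $G'=a\cosh^{-2}(at)-4Mf(a)e^{-t^2/2}\cosh(at)$ has the same sign as

$$
K(t)=t^2/2-3\log\cosh(at)-\log[4Mf(a)/a].
$$

Because $\tanh$ is strictly concave on $(0,\infty)$, the ratio $K'(t)/t=1-3a\tanh(at)/t$ increases strictly to $1$. So $K$ decreases strictly on a possibly empty initial interval and then increases strictly to infinity. Also, $K$ is negative somewhere, since $G(\infty)\le G(0)$. There are thus $0\le t_1<t_2<\infty$ such that $G$ increases on $(0,t_1)$, decreases on $(t_1,t_2)$, and increases on $(t_2,\infty)$, strictly in each case.

It follows that $G>G(0)=0$ on $(0,t_1]$ and $G<G(\infty)\le0$ on $[t_2,\infty)$. So for some $t_0\ge0$, $G$ is positive on $(0,t_0)$ and negative on $(t_0,\infty)$. Since $F'$ has the sign of $G$, we conclude that $F(t)>F(0)\ge0$ for $0<t\le t_0$, and $F(t)>F(\infty)=0$ for $t>t_0$. $\square$
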